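# A SHORT PROOF OF THE LEARNING GUARANTEE FOR GRAPH CONVOLUTIONAL NETWORKS ON THE STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lu (2022) showed that a two-layer graph convolutional network, trained by coordinate descent from Gaussian initialization, learns the communities of a partially labeled stochastic block model. That proof follows the hidden neurons through eleven parameter regimes. We give a short, self-contained proof under the same hypotheses on width and graph size, and we reduce the number of epochs from $O(\log\log\frac1\epsilon)$ to a constant. The main observation is that the bias update and the learning rate cancel the interaction between neurons. Each neuron then follows one fixed map of $\mathbb R^3$, and the separation between the classes becomes a sum of independent random variables.

## 1 INTRODUCTION

Training a neural network is hard to analyze because the neurons interact. The gradient of each neuron depends on the current errors, and the errors depend on all the other neurons. For graph convolutional networks (GCNs; Kipf & Welling, 2017), the inputs at nearby vertices are dependent as well.

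Lu (2022) obtained a learning guarantee in this setting for the two-community stochastic block model (SBM). The argument sorts neurons into "good", "bad" and "harmless" types, with eleven regimes in all. It estimates outputs and gradients regime by regime using martingale inequalities, argues that the prediction error is concentrated across vertices, and then studies the transitions between regimes.

We show that these steps can be avoided. The gradient of a neuron is a weighted sum over training vertices, and vertices of the same class contribute almost the same vector. So only the *total* weight of each class matters, and the algorithm sets both totals to about $\frac12$. What remains is to iterate one piecewise linear map, which has a monotone quantity.

### 1.1 Earlier work

The closest work is Lu (2022), and we know of no other proof of its main theorem. We take from it the model, the algorithm and the limiting outputs of a neuron. We also keep its overall plan: order-aligned neurons grow, the others do limited harm, and a balanced bias turns separation into accuracy.

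Neurons are known to move independently, by ascent on a fixed function, in the first phase of training from *small* initialization (Maennel et al., 2018; see also Kumar & Haupt, 2024). We use the same picture. Here the initialization is not small, and the bias update is what sustains the independence. Comparing neurons with independent copies is standard in mean-field analysis (Mei et al., 2018). Step sizes that compensate for a vanishing gradient were studied by Nacson et al. (2019).

Other guarantees for graph convolutions on block models, such as those of Baranwal et al. (2021) and Wang & Wang (2024), concern Gaussian vertex features and different training procedures.

## 2 MAIN RESULTS

A graph from $\mathrm{SBM}(n,p,q)$ has two classes of $n/2$ vertices, with labels $\ell(x)\in\{0,1\}$. Edges appear independently, with probability $p$ inside a class and $q$ across classes. Each label is revealed independently with probability $\lambda$. The row of the input $X$ at $x$ is $(1,0)$ or $(0,1)$ if $x$ is revealed with label $0$ or $1$, and $(0,0)$ if $x$ is hidden.

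**Assumption 2.1.** *We have $p=a\log^3n/n$ and $q=b\log^3n/n$. The numbers $a>b>0$ and $0<\lambda\le1$ are fixed.*

Let $A$ be the adjacency matrix, $d=n(p+q)/2$ and $\hat A=(A+I)/d$. The network is
$$\mathrm{softmax}\big(\hat A\,\phi(\hat AXW^{(0)})\,W^{(1)}+B\big).$$
Here $\phi$ is the ReLU, $W^{(0)}\in\mathbb R^{2\times h}$, $W^{(1)}\in\mathbb R^{h\times2}$, and every row of $B$ is $(b_0,b_1)$. The *accuracy* is the probability of correctly classifying a random vertex of a fresh graph.

**Theorem 2.2.** *There are constants $k_0,K,n_0$, depending only on $a,b,\lambda$, with the following property. Let $\epsilon,\delta\in(0,1)$, and suppose that*
$$1/\delta\le h\le n,\qquad n\ge n_0\max(\epsilon^{-2},\delta^{-1}).$$
*Let $k=k_0$, or more generally let $k_0\le k\le(\log\log n)/(2K)$. Initialize the parameters independently from $N(0,1)$, and run either version of the coordinate descent of Section 3 for $k$ epochs with tolerance $\tau=e^{-Kk}$. Then, with probability at least $1-\delta$, the resulting model has accuracy at least $1-4\epsilon$.*

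*Remark.* This gives Theorem 2.2 of Lu (2022), where $k=O(\log\log\frac1\epsilon)$. Our range for $k$ includes values of that order, but a constant already suffices. We do not optimize the constants.

## 3 PRELIMINARIES

The letters $C,c$ denote positive constants that depend only on $a,b,\lambda$ and may change from line to line. The same holds for constants in $O(\cdot)$. We always assume that $n$ is large.

**Neurons.** Let $N[x]$ consist of $x$ and its neighbors. Let $t_j^y$ count the revealed vertices of class $j$ in $N[y]$, and put
$$T_y=(t_0^y+t_1^y,\;t_0^y-t_1^y)/d.$$
A neuron is a column $(\alpha,\alpha')^\top$ of $W^{(0)}$ together with the matching row $(\beta,\beta')$ of $W^{(1)}$. We describe it by
$$\xi=(u,v,w)=\tfrac1{\sqrt2}(\alpha+\alpha',\ \alpha-\alpha',\ \beta-\beta').$$
The fourth coordinate $(\beta+\beta')/\sqrt2$ does not affect the output. This change of variables is orthogonal, so it preserves gradient steps, and the initial neurons are independent standard Gaussian vectors in $\mathbb R^3$. The difference of the two logits at $x$ is
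$$\Delta(x)=b_0-b_1+\sum_{i=1}^hf_x(\xi_i),\qquad f_x(\xi)=\frac wd\sum_{y\in N[x]}\phi\big((u,v)\cdot T_y\big).\tag{1}$$
The vertex $x$ is classified correctly if $(-1)^{\ell(x)}\Delta(x)>0$.

**Loss.** Each epoch uses a batch of one or more graphs. Graphs may be reused or drawn afresh, up to $n^2$ graphs in all. Write $\langle\cdot\rangle$ for the average over the revealed vertices of each graph and then over the batch. An empty average is $0$. With $\sigma$ the sigmoid, put
$$Z(x)=\sigma\big(-(-1)^{\ell(x)}\Delta(x)\big),\qquad z_j=\big\langle Z\,\mathbb 1[\ell=j]\big\rangle .$$
The cross-entropy loss is $L=\langle-\log(1-Z)\rangle$, and $\partial L/\partial b_0=z_1-z_0$. We use the convention $\phi'(0)=1$.

**Coordinate descent.** An epoch has two steps.

1. Update $b_0,b_1$ until $|\bar z_0-\bar z_1|\le\tau(\bar z_0+\bar z_1)$. Any stricter test is also allowed.
2. Take a gradient step on $L$ in $W^{(0)},W^{(1)}$, with learning rate $\eta=1/(\bar z_0+\bar z_1)$.

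The test can be met because $\bar z_1-\bar z_0$ is continuous in $b_0-b_1$ and changes sign, provided both classes have revealed vertices. As in Lu's Theorem 6.1, the final model is evaluated with its bias balanced, that is, after one more step 1.

There are two ways to evaluate $\bar z_j$, and we treat both.

- In the *sample version*, $\bar z_j=z_j$. This version can be run from the data alone.
- In the *expectation version*, $\bar z_j=\mathbb Ez_j$, the expectation over a fresh graph at the current parameters. Step 1 then controls $\mathbb E[\partial L/\partial b_0]$, and $\eta=1/\mathbb E\langle Z\rangle$, as Lu writes them. Lu counts training as finished once $\mathbb E\langle Z\rangle$ is small (see the proof of Theorem 2.2 and footnote 6 there). Accordingly, this version halts early if $\mathbb E\langle Z\rangle<c_0\epsilon^{3/2}$, for a small constant $c_0$. Until then, any absolute threshold below $\tau c_0\epsilon^{3/2}$ implies the test in step 1. For $k=k_0$ and small $\epsilon$, this includes Lu's choice $\epsilon^2/2$.

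Section 4 replaces the graph by two ideal vertices. Section 5 replaces training by the iteration of one map. Section 6 sums over neurons and proves Theorem 2.2. The supporting statements are proved in Appendices A–C. Appendix D is needed only to pass from the sample version to the expectation version.

## 4 CONCENTRATION OF THE OUTPUT

Put $\kappa=\frac{a-b}{a+b}\in(0,1)$ and $\nu=\log^{-2/3}n$. Let $\pi_{ij}=\frac{1+\kappa}2$ if $i=j$, and $\pi_{ij}=\frac{1-\kappa}2$ otherwise.

**Definition 1.** A graph is **typical** if, for every vertex $x$ and class $j$, the following hold up to factors in $[1-\nu,1+\nu]$:

- $N[x]$ contains $\pi_{\ell(x)j}\,d$ vertices of class $j$;
- $t_j^x=\lambda\pi_{\ell(x)j}\,d$;
- class $j$ has $\lambda n/2$ revealed vertices.

**Lemma 4.1.** *A graph is typical with probability at least $1-n^{-4}$.*

Substituting the ideal counts into (1) gives the ideal output of a neuron on class $j$:
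$$m_j(\xi)=\lambda w\big[\pi_{j0}\,\phi(u+\kappa v)+\pi_{j1}\,\phi(u-\kappa v)\big].$$
This function is smooth away from $\Pi$, the union of the two planes $u=\pm\kappa v$.

**Lemma 4.2.** *Let $x$ be a vertex of class $j$ in a typical graph. For every $\xi$,*
$$|f_x(\xi)-m_j(\xi)|\le C\nu|\xi|^2,\qquad|\nabla f_x(\xi)|\le C|\xi|.$$
*If $\operatorname{dist}(\xi,\Pi)>C\nu|\xi|$, then also $|\nabla f_x(\xi)-\nabla m_j(\xi)|\le C\nu|\xi|$.*

The lemma holds for all $\xi$ at once, so it applies to neurons that depend on the graph.

## 5 DYNAMICS OF THE NEURONS

**Definition 2.** A run of $k$ epochs is **balanced** if all its training graphs are typical and, after each of its $k+1$ bias updates, $|\eta z_j-\frac12|\le\tau$ for $j=0,1$.

In the sample version, step 1 makes every run on typical graphs balanced. Step 2 sends a neuron $\xi$ to
$$\xi^+=\xi+\eta\,\big\langle(-1)^{\ell(x)}Z(x)\,\nabla f_x(\xi)\big\rangle.\tag{2}$$
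The vertices of class $j$ carry total weight $\eta z_j\approx\frac12$ in (2). This leads us to define, with $\gamma=\lambda\kappa/2$,
$$s(\xi)=\frac{m_0(\xi)-m_1(\xi)}2=\gamma w\big[\phi(u+\kappa v)-\phi(u-\kappa v)\big],\qquad F\xi=\xi+\nabla s(\xi).$$
The map $F$ does not involve the graph, the loss or the other neurons.

**Theorem 5.1** (ideal dynamics)**.** *For all $\xi=(u,v,w)$ and $k\ge0$, we have $s(F^k\xi)\ge-|vw|$. There is a set $\mathcal S$ of Gaussian measure $\frac12$ on which $s(F^k\xi)\to\infty$ as $k\to\infty$.*

**Theorem 5.2** (decoupling)**.** *Let $k\ge1$ and $\nu\le\tau\le\frac1{10}$. There is a deterministic function $\mathrm{err}:\mathbb R^3\to[0,\infty)$ with the following two properties.*

- *For standard Gaussian $\xi$, we have $\mathbb E\,\mathrm{err}(\xi)^2\le C^k\tau$.*
- *If a balanced run of $k$ epochs takes a neuron from $\xi$ to $\xi^{(k)}$, then at every vertex $x$ of every typical graph,*
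$$\big|f_x(\xi^{(k)})-m_{\ell(x)}(F^k\xi)\big|\le\mathrm{err}(\xi).$$

Thus both the signal of a neuron and the bound on its error depend only on its own initial value.

## 6 LEARNING GUARANTEE

Fix $K\ge\log10$ so large that $\tau=e^{-Kk}$ gives $\mathbb E\,\mathrm{err}(\xi)^2\le10^{-3}$ in Theorem 5.2, for every $k\ge1$. We assume $k\le(\log\log n)/(2K)$, which means $\tau\ge\log^{-1/2}n$. In particular $\nu/\tau\to0$. From now on $\xi_1,\dots,\xi_h$ denote the initial neurons.

**Theorem 6.1.** *Suppose that*
$$\sum_{i=1}^hs(F^k\xi_i)\ge h\qquad\text{and}\qquad\sum_{i=1}^h\mathrm{err}(\xi_i)\le\frac h4.\tag{3}$$
*Then every balanced run of $k$ epochs ends in a model that correctly classifies every vertex of every typical graph.*

Both sums in (3) have independent, identically distributed terms.

**Lemma 6.2.** *There is a constant $k_0$ such that, for $k\ge k_0$ and every $h\ge1$, condition (3) holds with probability at least $1-0.8/h$.*

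The last lemma involves no dynamics and is used only for the expectation version.

**Lemma 6.3.** *(a) With probability at least $1-2n^{-4}$, a graph is typical and satisfies, for $j=0,1$ and all parameter values simultaneously,*
$$|z_j-\mathbb Ez_j|\le C\nu\,(\mathbb Ez_j+n^{-4/5}).$$
*(b) For all parameter values, the accuracy is at least $1-C(\mathbb E\langle Z\rangle)^{2/3}-Cd^3/n$.*

*Proof of Theorem 2.2.* Take $n_0$ large, and in particular so large that $k_0\le(\log\log n_0)/(2K)$. Except with probability $0.8/h+2n^{-2}\le\delta$, condition (3) holds, all training graphs are typical and, for the expectation version, they all satisfy Lemma 6.3(a). Assume that this happens.

In the sample version the run is balanced. By Theorem 6.1 and Lemma 4.1, the accuracy is at least $1-n^{-4}\ge1-4\epsilon$.

In the expectation version, suppose first that the run halts early. Since $\epsilon\ge n^{-1/2}$ and $c_0$ is small, Lemma 6.3(b) gives accuracy at least $1-4\epsilon$. Otherwise $\mathbb E\langle Z\rangle\ge c_0\epsilon^{3/2}\ge n^{-4/5}$ throughout. Step 1 and Lemma 6.3(a) then give
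$$|\eta z_j-\tfrac12|\le\tau/2+C\nu\le\tau.$$
So the run is balanced, and we conclude as before. $\square$

## 7 FUTURE DIRECTIONS

Our analysis of the sample version uses only the uniform concentration of neighborhood counts. This fails at constant average degree, where a new idea is needed. It would also be interesting to know whether plain gradient descent keeps the two class weights close enough for the neurons to decouple.

## A CONCENTRATION OF THE OUTPUT

*Proof of Lemma 4.1.* Each of the $4n+2$ counts in Definition 1 is a sum of independent Bernoulli variables. Its mean is within $1$ of the stated value, which is at least $c\log^3n$. By the Chernoff bound, each condition fails with probability at most $2\exp(-c\nu^2\log^3n)=2\exp(-c\log^{5/3}n)$. A union bound finishes the proof. $\square$

*Proof of Lemma 4.2.* In a typical graph, $T_y=\bar T_y+O(\nu)$, where $\bar T_y=\lambda(1,(-1)^{\ell(y)}\kappa)$. By (1),
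$$\nabla f_x(\xi)=\frac1d\sum_{y\in N[x]}\mathbb 1\big[(u,v)\cdot T_y\ge0\big]\,\big(wT_y,\ (u,v)\cdot T_y\big),$$
which is $O(|\xi|)$.

Replace each $T_y$ by $\bar T_y$, and then replace the class sizes in $N[x]$ by their ideal values. This turns $f_x$ into $m_j$ and $\nabla f_x$ into $\nabla m_j$. Since $\phi$ is $1$-Lipschitz, the value changes by $O(\nu|\xi|^2)$. If $\operatorname{dist}(\xi,\Pi)>C\nu|\xi|$ with $C$ large, no indicator changes, so the gradient changes by $O(\nu|\xi|)$. $\square$

## B DYNAMICS OF THE NEURONS

Put $\chi_\pm=\mathbb 1[u\pm\kappa v\ge0]$ and $\psi=\gamma[\phi(u+\kappa v)-\phi(u-\kappa v)]$. Then $s=w\psi$, and $F\xi=(u',v',w')$ is given by
$$u'=u+\gamma(\chi_+-\chi_-)w,\qquad v'=v+\gamma\kappa(\chi_++\chi_-)w,\qquad w'=w+\psi.\tag{4}$$
Each of $\psi$ and $\chi_+-\chi_-$ is zero or has the sign of $v$. Moreover,
$$|\psi|=\gamma\min\{\phi(u+\kappa|v|),\ 2\kappa|v|\}.\tag{5}$$

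*Proof of Theorem 5.1.* Since $2\gamma\kappa<1$, we can write $v'=v+rw$ and $\psi=r'v$ with $r,r'\in[0,1]$. Hence
$$v'w'-vw=rw^2+r'v^2+rr'vw\ge rr'(w^2+v^2+vw)\ge0.$$
So $vw$ never decreases along an orbit. As $s=r'vw\ge\min(0,vw)$, the lower bound follows.

Let $\mathcal S$ be the union of the following two sets.

(i) *$vw>0$ and $u>-\kappa|v|$.* By (4), the signs of $v,w$ are preserved and none of $u,|v|,|w|$ decreases. So the orbit stays in (i). By (5), $|\psi|$ is positive and nondecreasing. Since $|w|$ grows by $|\psi|$ at each step, $s=|w||\psi|\to\infty$.

(ii) *$vw\le0$, $u>\kappa|v|$ and $v+w\ne0$.* By symmetry, assume $v\ge0\ge w$. A step fixes $u$, multiplies $v-w$ by $1-2\gamma\kappa>0$, and multiplies $v+w$ by $1+2\gamma\kappa$. If $v'w'>0$, the orbit has entered (i). Otherwise $v\ge v'\ge0\ge w'\ge w$, and it is still in (ii). This cannot continue forever, since $|v+w|$ would stay bounded while growing geometrically. So the orbit enters (i).

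Up to a null set, $\mathcal S=\{u>\kappa|v|\}\cup\{|u|<\kappa|v|,\ vw>0\}$. Its Gaussian measure is
$$\mathbb P[u>\kappa|v|]+\tfrac12\,\mathbb P[|u|<\kappa|v|]=\tfrac12.\qquad\square$$

*Proof of Theorem 5.2.* **One epoch.** In (2), the vertices of class $j$ have nonnegative weights whose total $\eta z_j$ is within $\tau$ of $\frac12$. By Lemma 4.2, there is therefore a constant $R\ge2$ such that
$$|\xi^+|\le R|\xi|,\qquad\text{and}\qquad|\xi^+-F\xi|\le R\tau|\xi|\ \text{ if }\operatorname{dist}(\xi,\Pi)>R\tau|\xi|.\tag{6}$$
By (4), $F\xi=(I+H)\xi$ for one of the four matrices
$$H=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix},\qquad g=\gamma\begin{pmatrix}\chi_+-\chi_-\\ \kappa(\chi_++\chi_-)\end{pmatrix},\qquad\|H\|=|g|\le2\gamma\le\kappa<1.$$
The matrix is constant on each component of $\mathbb R^3\setminus\Pi$.

**Few orbits come near $\Pi$.** Put $\rho=(2R)^k\tau$, and define the cone
$$\mathcal E=\{\xi:\ \operatorname{dist}(F^t\xi,\Pi)\le2\rho|\xi|\text{ for some }0\le t<k\}.$$
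We have $F^t\xi=M\xi$ for one of $4^t$ fixed matrices $M$, each with least singular value at least $(1-\kappa)^t$. Hence $\mathcal E$ is covered by at most $2\cdot4^k$ sets of the form
$$\{\xi:\ |\zeta\cdot\xi|\le2\rho(1-\kappa)^{-k}|\xi|\},\qquad|\zeta|=1.$$
For standard Gaussian $\xi\in\mathbb R^3$, the variable $\zeta\cdot\xi/|\xi|$ is uniform on $[-1,1]$. So $\mathbb P[\mathcal E]\le C^k\tau$.

**The other orbits are followed closely.** Let a neuron start at $\xi\notin\mathcal E$, and let $\xi^{(t)}$ be its value after $t$ epochs. We claim that
$$|\xi^{(t)}-F^t\xi|\le(2R)^t\tau|\xi|\qquad(0\le t\le k).\tag{7}$$
This is clear for $t=0$. Suppose it holds for some $t<k$. Then $\xi^{(t)}$ and $F^t\xi$ lie in the same component of $\mathbb R^3\setminus\Pi$, and $\operatorname{dist}(\xi^{(t)},\Pi)>\rho|\xi|\ge R\tau|\xi^{(t)}|$. By (6) and $\|I+H\|\le2$,
$$|\xi^{(t+1)}-F^{t+1}\xi|\le R^{t+1}\tau|\xi|+2(2R)^t\tau|\xi|\le(2R)^{t+1}\tau|\xi|.$$

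**Outputs.** For every $\xi$, both $\xi^{(k)}$ and $F^k\xi$ lie in the ball of radius $R^k|\xi|$ about $0$. On this ball $m_j$ is $CR^k|\xi|$-Lipschitz. By Lemma 4.2 and (7), the required bound holds with
$$\mathrm{err}(\xi)=C^k|\xi|^2\big(\tau+\mathbb 1[\xi\in\mathcal E]\big).$$
Since $\mathcal E$ is a cone, the event $\xi\in\mathcal E$ is independent of $|\xi|$. Hence $\mathbb E\,\mathrm{err}(\xi)^2\le C^k\tau$, with a larger $C$. $\square$

## C LEARNING GUARANTEE

*Proof of Theorem 6.1.* With the final biases, put $\mu_j=b_0-b_1+\sum_im_j(F^k\xi_i)$. By (3) and Theorem 5.2,
$$\mu_0-\mu_1\ge2h,\qquad|\Delta(x)-\mu_{\ell(x)}|\le h/4$$
at every vertex of every typical graph. It suffices to show that $\mu_0>h/4$ and $\mu_1<-h/4$.

Suppose $\mu_0\le h/4$. On the training graphs we then have $\Delta\le h/2$ on class $0$ and $\Delta\le-3h/2$ on class $1$. Since $h\ge1$ and $\nu\le\frac1{10}$,
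$$\frac{z_0}{z_1}\ge\frac{1-\nu}{1+\nu}\cdot\frac{\sigma(-h/2)}{\sigma(-3h/2)}\ge\frac9{11}\big(e^h-e^{h/2}+1\big)>\frac{18}{11}.$$
But balance gives $z_0/z_1\le(\frac12+\tau)/(\frac12-\tau)\le\frac32$, a contradiction. The bound on $\mu_1$ is symmetric. $\square$

*Proof of Lemma 6.2.* We have $\mathbb Ee^{|vw|/2}<\infty$ and $\mathbb P[\mathcal S^c]=\frac12$. So we can fix $\theta\in(0,\frac12)$ with
$$\mathbb E\big[e^{\theta(1+|vw|)};\,\mathcal S^c\big]<0.6.$$
By Theorem 5.1, $e^{\theta(1-s(F^k\xi))}$ is at most $e^{\theta(1+|vw|)}$ everywhere and tends to $0$ on $\mathcal S$. By dominated convergence, there is a $k_0\ge1$ such that its expectation is at most $0.6$ for all $k\ge k_0$. Independence and Markov's inequality give
$$\mathbb P\Big[\sum_is(F^k\xi_i)<h\Big]\le0.6^h\le\frac{0.72}h.$$
Also $\mathbb E\,\mathrm{err}(\xi)\le10^{-3/2}<\frac18$, so Chebyshev's inequality gives
$$\mathbb P\Big[\sum_i\mathrm{err}(\xi_i)>\frac h4\Big]\le\frac{10^{-3}h}{(h/8)^2}=\frac{0.064}h.\qquad\square$$

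## D FROM SAMPLES TO EXPECTATIONS

Put $D=\lceil2d\rceil$. We use two general facts.

- *Vapnik–Chervonenkis–Sauer bound.* Affine half-spaces cut out at most $(M+1)^{r+1}$ subsets of an $M$-point set in $\mathbb R^r$.
- *Self-bounding inequality* (Boucheron et al., 2003, Theorems 5 and 7, after rescaling). Let $Y\ge0$ be a function of independent coordinates, and let $Y^{(i)}$ be its value after coordinate $i$ is resampled. Suppose that always $|Y-Y^{(i)}|\le V$ and $\sum_i\mathbb E'(Y-Y^{(i)})_+^2\le VY$, where $\mathbb E'$ averages over the resampling. Then, for $\mu\ge\mathbb EY$ and $0<\nu\le1$,
$$\mathbb P[|Y-\mathbb EY|>\nu\mu]\le2e^{-c\nu^2\mu/V}.$$

*Proof of Lemma 6.3(a).* The *ball* of $x$ is the set of vertices within distance $2$ of $x$. Call $x$ *tame* if $|N[y]|\le D$ for every $y$ in its ball. The *profile* of a tame $x$ records, for each pair in $\{0,\dots,D\}^2$, how many $y\in N[x]$ have $(t_0^y,t_1^y)$ equal to that pair. By (1), $\Delta(x)$ is an affine function of the profile. There are $e^{O(D^3)}$ profiles, in dimension $(D+1)^2$, so half-spaces cut out $e^{O(D^5)}$ sets of profiles.

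Fix one such set. Let $Y$ count the tame revealed vertices of class $j$ whose profile lies in it. The independent coordinates are the edge indicators and the reveal indicators.

A counted vertex stays counted unless a coordinate touching its ball changes. Each vertex lies in the balls of at most $D^2$ tame vertices. So $Y-Y^{(i)}\le2D^2$, and by symmetry $|Y-Y^{(i)}|\le2D^2$. For a counted vertex, the probabilities of change of the coordinates touching its ball sum to at most $D^2(D+np)\le2D^3$. Hence the self-bounding inequality applies with $V=4D^5$.

Take $\mu=\mathbb EY+n^{1/5}$. By a union bound, with probability at least $1-n^{-4}$, all these counts satisfy
$$|Y-\mathbb EY|\le\nu(\mathbb EY+n^{1/5}).\tag{8}$$
Let $\Sigma_j$ be the sum of $Z(x)$ over the tame revealed vertices of class $j$. We have $Z=\int_0^1\mathbb 1[Z>t]\,dt$, and on class $j$ each condition $Z>t$ is a half-space condition on the profile. So (8) holds with $\Sigma_j$ in place of $Y$, for all parameter values.

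On a typical graph every vertex is tame, and $z_j=(1+O(\nu))\Sigma_j/(\lambda n)$. Both $z_j$ and $\Sigma_j/n$ always lie in $[0,1]$, so Lemma 4.1 gives
$$\mathbb Ez_j=(1+O(\nu))\,\mathbb E\Sigma_j/(\lambda n)+O(n^{-4}).$$
Dividing (8) for $\Sigma_j$ by $\lambda n$ proves the claim. $\square$

*Proof of Lemma 6.3(b).* Fix a vertex $x$ of class $j$, and let $\mathcal W$ be the event that it is misclassified. On $\mathcal W$ we have $Z(x)\ge\frac12$. The $n/2$ vertices of class $j$ are exchangeable, so
$$\mathbb P[\mathcal W,\ x\text{ revealed}]\le4\,\mathbb E\langle Z\rangle.\tag{9}$$
The loss sees only revealed vertices, so we must also treat hidden $x$.

Let $\omega$ record the revealed set, the set $N[x]$ and the edges inside $N[x]$. By Lemma 4.1 and a union bound over triangles through $x$, the following hold except with probability $O(d^3/n)$:

- $|N[x]|\le D$, and no two neighbors of $x$ are adjacent;
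- $x$ has at least $cd$ revealed neighbors of class $j$;
- the number $M$ of revealed vertices of class $j$ outside $N[x]$ is at least $cn$.

Take such an $\omega$ with $x$ hidden, and a revealed neighbor $y^*$ of class $j$. Form $\omega'$ by revealing $x$ and hiding $y^*$. Then $\mathbb P[\omega']=\mathbb P[\omega]$. Among the counts that determine $\Delta(x)$, this swap adds $1$ to $t_j^y$ for each $y\in N[x]\setminus\{x,y^*\}$ and changes nothing else.

For these $y$, let $U_y$ count the revealed class-$j$ neighbors of $y$ outside $N[x]$. Given $\omega$ or $\omega'$, the $U_y$ are independent $\mathrm{Bin}(M,p_y)$ variables with $p_y\in\{p,q\}$, and they are independent of the remaining counts. The event $\mathcal G$ that all $U_y\ge1$ fails with probability at most $De^{-Mq}\le1/n$.

On $\mathcal G$, lowering every $U_y$ by $1$ undoes the effect of the swap. It divides the probability of the vector $(U_y)$ by
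$$\Lambda=\prod_y\frac{(M-U_y+1)\,p_y}{U_y\,(1-p_y)}.$$
Therefore $\mathbb E[\Lambda^{-1};\mathcal W\cap\mathcal G\mid\omega]\le\mathbb P[\mathcal W\mid\omega']$.

To bound $\Lambda$, we use the binomial estimate $\mathbb E\frac1{(U_y+1)\cdots(U_y+r)}\le(Mp_y)^{-r}$ and the inequality
$$\frac1{t^2}\le\frac1{(t+1)(t+2)}+\frac{20}{(t+1)(t+2)(t+3)}\qquad(t\ge1).$$
They give
$$\mathbb E[\Lambda^2;\mathcal G\mid\omega]\le\prod_y\frac{1+20/(Mp_y)}{(1-p_y)^2}\le(1+C/d)^D\le C.$$
Hölder's inequality, applied to $1=(\Lambda^{-1})^{2/3}(\Lambda^2)^{1/3}$, now yields
$$\mathbb P[\mathcal W\mid\omega]\le C\,\mathbb P[\mathcal W\mid\omega']^{2/3}+1/n.$$

Average this over the at least $cd$ choices of $y^*$, multiply by $\mathbb P[\omega]$, and sum over $\omega$. Each $\omega'$ arises at most $D$ times, so Jensen's inequality gives
$$\mathbb P[\mathcal W,\ x\text{ hidden}]\le C\,\mathbb P[\mathcal W,\ x\text{ revealed}]^{2/3}+O(d^3/n).$$
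Together with (9), this proves the claim. $\square$
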